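# A Short Proof of the Spectral Bound on Steady-State-Probability Estimation Error for an Ergodic Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**— Xue and Roy bounded the total squared error of the sample-frequency estimator for a finite ergodic Markov chain started in steady state. Their bound has terms of order $1/N$ and $1/N^2$, where $N$ is the number of observations, and is governed by the non-unity eigenvalue closest to $1$. We prove it from 1) one trace computation and 2) one geometric sum. The proof uses no eigenvectors, Jordan forms or perturbations, and it shows that the $1/N^2$ term can be deleted. Under the same assumptions, we also record consequences for the transition graph and for chains with rewards.

## I. Introduction

The steady-state probabilities of a Markov chain are commonly estimated by the fraction of time that one trajectory spends in each state. Xue and Roy [1], [2] related the error of this estimator to the spectrum of the transition matrix. Their central result is that $N$ observations of a stationary ergodic chain with $m$ states give an expected total squared error satisfying

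$$tr(COV)<\frac{2(m-1)}{N|1-\lambda_2|}+\frac{4(m-1)}{N^2|1-\lambda_2|^2},\tag{1}$$

where $\lambda_2$ is the non-unity eigenvalue closest to $1$ [1, Theorem 2]. The chain need not be reversible, and its transition matrix need not be diagonalizable.

The route laid out in [1] computes the whole error covariance matrix and expands it in left and right eigenvectors. It then bounds the resulting sums, and needs a further analysis for nontrivial Jordan blocks. The proofs are deferred to the journal version [2]. We have not had access to the text of [2], so our comparison is with the route as described in [1].

Several other works are close. For reversible chains, an orthonormal eigenbasis gives an exact variance formula; see Bassetti and Diaconis [3] and Rudolf [4], who also obtains a one-term bound. For general chains, Chatterjee [5] bounds the variance of time averages using the second-smallest singular value of the generator, and Xu [6] extends this to continuous time. That singular value is at most $|1-\lambda_2|$, so these bounds do not directly give (1).

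Here, we divide the squared error in each state by that state's probability *before* doing any spectral analysis. The expected error then becomes the trace of a polynomial in the transition matrix, and a trace depends only on eigenvalues. The ingredients of this step are classical. The weighting is that of Pearson's statistic, studied for Markov chains by Bartlett [7] and Patankar [8]. Doyle [9, Proposition 7] normalizes and sums the *asymptotic* variances in the same way to bound Kemeny's constant, and our Lemma 1 is the finite-$N$ form of that computation. Our contribution is to use it in place of the eigenstructure analysis, together with a scalar inequality (Lemma 2) that removes the second term of (1). For real arguments that inequality is essentially in [4, Lemma 5]; we know of no earlier statement for complex arguments.

Section II fixes the setting. Section III-A proves the two lemmas, and Section III-B deduces the main theorem, followed by some special cases and a graphical bound. Section IV treats rewards.

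## II. Problem Formulation

### A. The Chain and the Estimator

Throughout, $X_1,X_2,\ldots$ is an ergodic (irreducible and aperiodic) Markov chain on $m\ge2$ states, with row-stochastic transition matrix $D$ and steady-state vector $\pi$. As in [1], the chain starts in steady state, so every $X_k$ has distribution $\pi$. The smallest and largest entries of $\pi$ satisfy $0<\pi_{min}\le\pi_{max}<1$. For $N\ge1$, the estimate of $\pi_j$ is

$$p_j=\frac1N\sum_{k=1}^N \mathbf 1\{X_k=j\}.$$

List the eigenvalues of $D$, with algebraic multiplicity, as $\lambda_1=1,\lambda_2,\ldots,\lambda_m$, in order of increasing distance from $1$. We use two textbook facts [10].

- For $i\ge2$, $|\lambda_i|<1$ (Perron–Frobenius).
- For every polynomial $f$, $tr\,f(D)=\sum_{i=1}^m f(\lambda_i)$. This holds for any square matrix, as one sees by triangularizing it.

### B. Performance Measures

The expected total squared error and its weighted version are

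$$tr(COV)=\sum_{j=1}^m E(p_j-\pi_j)^2,\qquad H=\sum_{j=1}^m\frac{E(p_j-\pi_j)^2}{\pi_j}.$$

Comparing the sums term by term gives

$$\pi_{min}H\le tr(COV)\le\pi_{max}H.\tag{2}$$

## III. Spectral and Graphical Results

### A. Spectral Performance Analysis

The analysis rests on the polynomial

$$f(z)=\frac1{N^2}\sum_{k,l=1}^N z^{|k-l|}.$$

In the notation of [1], $f(\lambda_i)=2\gamma_i$. We first express $H$ through $f$.

**Lemma 1:** $H=\sum_{i=2}^m f(\lambda_i)$.

*Proof:* By stationarity, $P(X_k=X_l=j)=\pi_j\,(D^{|k-l|})_{jj}$. Averaging over $k$ and $l$ gives $E\,p_j^2=\pi_j\,f(D)_{jj}$. Since $\sum_jp_j=\sum_j\pi_j=1$ and $f(1)=1$,

$$H=\sum_{j=1}^m\frac{E\,p_j^2}{\pi_j}-1=tr\,f(D)-1=\sum_{i=2}^m f(\lambda_i).\qquad\blacksquare$$

Next, we bound $f$ on the unit disk.

**Lemma 2:** If $|z|\le1$ and $z\ne1$, then $\displaystyle \mathrm{Re}\,f(z)\le\frac{1+|z|}{N|1-z|}$.

*Proof:* Grouping the pairs $(k,l)$ by $n=\max(k,l)$ gives $N^2f=g_1+\cdots+g_N$, where

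$$g_n(z)=1+2z+\cdots+2z^{n-1}=\frac{1+z}{1-z}-\frac{2z^n}{1-z}.\tag{3}$$

Put $S=\mathrm{Re}\,g_n(z)$, $\rho=|z|$ and $d=|1-z|$. It suffices to show that $S\le(1+\rho)/d$. The closed form in (3), with $\mathrm{Re}\frac{1+z}{1-z}=\frac{1-\rho^2}{d^2}$, gives

$$d\,S\le\frac{1-\rho^2}{d}+2\rho^n.$$

The termwise bound $S\le g_n(\rho)$ gives

$$(1-\rho)\,S\le 1+\rho-2\rho^n.$$

Adding the two inequalities cancels $\rho^n$ and leaves

$$(d+1-\rho)\,S\le(d+1-\rho)\,\frac{1+\rho}{d}.$$

Divide by $d+1-\rho>0$. $\blacksquare$

### B. Main Results

The general bounds now follow at once.

**Theorem 1:** For every ergodic chain on $m\ge2$ states started in steady state, and every $N\ge1$,

$$\pi_{min}\sum_{i=2}^m f(\lambda_i)\le tr(COV)\le\pi_{max}\sum_{i=2}^m f(\lambda_i),\tag{4}$$

and

$$tr(COV)\le\frac{\pi_{max}}{N}\sum_{i=2}^m\frac{1+|\lambda_i|}{|1-\lambda_i|}<\frac{2(m-1)\,\pi_{max}}{N|1-\lambda_2|}.\tag{5}$$

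*Proof:* Substituting Lemma 1 into (2) gives (4). The sum in (4) equals the real number $H$, so each term may be replaced by its real part. Lemma 2 then gives the first inequality in (5). The second follows from $|\lambda_i|<1$ and $|1-\lambda_i|\ge|1-\lambda_2|$. $\blacksquare$

Inequality (4) is [1, Theorem 1]. Since $\pi_{max}<1$, inequality (5) implies (1), which is [1, Theorem 2], even with its second term deleted. It also implies the refinement by the factor $\pi_{max}$ stated after that theorem. This completes the proof of the main result; the rest of the article gives remarks and consequences.

*Remark 1:* If only (1) is wanted, the two inequalities in Lemma 2 can be skipped. Summing (3) over $n$ gives

$$f(z)=\frac{1+z}{N(1-z)}-\frac{2z(1-z^N)}{N^2(1-z)^2},\tag{6}$$

and (1) follows from (4) and the triangle inequality.

*Remark 2:* The constant $2$ in (5) cannot be lowered. Take $D=\lambda I+\frac{1-\lambda}{m}\vec1\,\vec1^{\,T}$ with $0\le\lambda<1$. Then $\pi$ is uniform, and $\lambda_i=\lambda$ for all $i\ge2$. By (4) and (6), the ratio of $tr(COV)$ to the last expression in (5) tends to $(1+\lambda)/2$ as $N\to\infty$. Now let $\lambda\to1$.

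The bounds in [1] for special classes of chains come from the same formulas.

**Corollary 1:** In the setting of Theorem 1, suppose that all eigenvalues of $D$ are real, and put

$$B=\frac{2}{N(1-\lambda_2)}-\frac1N+\frac{4}{N^2(1-\lambda_2)^2}.$$

Then $tr(COV)<\pi_{max}(m-1)B$. If $m=2$, then $tr(COV)<B/2$.

*Proof:* For $i\ge2$ we have $-1<\lambda_i\le\lambda_2<1$. Since $\frac{1+z}{1-z}=\frac2{1-z}-1$, formula (6) gives $f(\lambda_i)<B$. Now apply (4). If $m=2$, then $p_2-\pi_2=-(p_1-\pi_1)$, so $tr(COV)=2\pi_1\pi_2H\le H/2<B/2$. $\blacksquare$

The first assertion contains [1, Theorem 3]. It also contains [1, Theorem 4], because a symmetric $D$ has real eigenvalues and $\pi_{max}=1/m$.

*Remark 3:* The two-state bound is printed in [1, Theorem 5] as $B/4$, which is too small by a factor of two. For independent tosses of a fair coin, $\lambda_2=0$ and $tr(COV)=\frac1{2N}$. This exceeds $B/4=\frac1{4N}+\frac1{N^2}$ when $N>4$.

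Finally, we pass to the transition graph, which has an edge of weight $D_{ij}$ from $i$ to $j$ whenever $D_{ij}>0$. The following is a quantitative form of [1, Theorem 6], obtained by the standard device of examining an eigenvector's largest entry.

**Corollary 2:** In the setting of Theorem 1, suppose that each state can be reached from each other state by a path of at most $L$ edges whose weights have product at least $q>0$. Then $|1-\lambda_2|\ge q/L$, and hence

$$tr(COV)<\frac{2(m-1)\,\pi_{max}L}{Nq}.$$

*Proof:* Let $Dv=\lambda_2v$, with $v$ scaled so that $v_i=1=\max_k|v_k|$ for some $i$. Since $\lambda_2\neq1$, we have $\pi^Tv=0$, so $\mathrm{Re}\,v_j\le0$ for some $j\ne i$. Choose $\ell\le L$ with $(D^\ell)_{ij}\ge q$. Then

$$q\le\sum_k(D^\ell)_{ik}\,(1-\mathrm{Re}\,v_k)=\mathrm{Re}(1-\lambda_2^\ell)\le\ell\,|1-\lambda_2|.$$

The error bound follows from (5). $\blacksquare$

## IV. Application: Average Reward Estimation

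Suppose that a visit to state $j$ earns a real reward $r_j$. The steady-state reward has mean $r_{ss}=\sum_jr_j\pi_j$ and variance $\sigma^2=\sum_j\pi_j(r_j-r_{ss})^2$. Its mean is estimated by the sample average $\bar r=\sum_jr_jp_j$.

**Corollary 3:** In the setting of Theorem 1,

$$E(\bar r-r_{ss})^2\le\frac{\sigma^2}{N}\sum_{i=2}^m\frac{1+|\lambda_i|}{|1-\lambda_i|}.$$

*Proof:* We have $\bar r-r_{ss}=\sum_j(r_j-r_{ss})(p_j-\pi_j)$. The Cauchy–Schwarz inequality with weights $\pi_j$ gives $E(\bar r-r_{ss})^2\le\sigma^2H$. Now apply Lemmas 1 and 2. $\blacksquare$

This bound needs no symmetry of $D$. For symmetric chains, and more generally reversible ones, the exact worst case is known and involves only $\lambda_2$; see [1, Theorem 7] and [4, Proposition 6]. We do not reprove that separate result.
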